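# A Two-Thirds Law for Prewhitening in Gaussian Semiparametric Time Series Regression

Claude

*Autonomous unpublished manuscript*

The error conditions of Kato and Shiohama for semiparametric time series regression allow the spectral density to vanish. Generalized least squares with known covariance can then converge faster than every power of the sample size. We study how much of this gain survives when the covariance is unknown. The errors are Gaussian, a fixed number of nondegenerate stationary Gaussian covariates are independent of them, and the trend is bounded in the norm of a known stationary kernel. An estimator that uses $n$ observations is compared with an oracle that knows the covariance and uses $N$ observations. For $N\le(2/3-\delta)n$, we construct an estimator whose squared error is, with high probability, at most $\exp(C\log^2n)$ times the oracle risk. For $N\ge(2/3+\delta)n$, every estimator loses a factor $\exp(c\sqrt n)$ in the worst case, even without a trend, and the order $\sqrt n$ is exact. The same threshold governs variable selection.

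## 1. Introduction

Regression with serially correlated errors is usually handled by estimating the error spectrum and prewhitening. For regular spectra, this is asymptotically as good as generalized least squares (GLS) with known covariance; see Hannan [1] and Amemiya [2]. Toyooka [3] studied the second-order cost, and Hidalgo and Robinson [4] obtained adaptation under long memory. For recent work on feasible GLS, see Chaudhuri [5].

For partially linear models, You and Chen [6] developed semiparametric GLS. Kato and Shiohama [7] combined a basis expansion of the trend, an autoregressive filter with $c\log n$ lags, and hard thresholding. Their theorems give root-$n$ normality and an oracle property when the normalized information matrix converges. Their conditions on the errors, however, exclude zeros of the transfer function only from the *open* unit disc. Zeros on the circle, even of infinite order, are allowed. Near such a zero the covariates are observed almost without noise, and the root-$n$ rate is far from optimal.

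This paper asks how far estimation and selection can be improved under those error conditions. We take finitely many exogenous Gaussian covariates and a trend of bounded kernel norm, such as a Gaussian radial basis function (RBF) network. Up to a factor $\exp(C\log^2n)$, a feasible estimator can match an oracle that has any fixed fraction of the sample below $2/3$. Above that fraction, the worst-case loss is $\exp(c\sqrt n)$. For suitable fixed error processes, the estimator converges at rate $\exp(-cn^{a})$ with $a$ arbitrarily close to $1/2$.

With a known spectrum, the effect of spectral zeros is classical; see Grenander and Szegő [8] and Ginovyan [9]. The closest work for an unknown spectrum comes from signal processing. Our criterion is a sample version of the eigenvalue method of Pisarenko [10]. The fraction $2/3$ appears in rank and identifiability conditions for finitely many exact sinusoids; see Pillai and Kwon [11] and Wax and Ziskind [12]. Those conditions do not bound the error for general spectra. Harchaoui et al. [13] adapt to an unknown filter of small norm, but their aim is to recover a signal from white noise of known level. To our knowledge, neither the upper nor the lower bound below was known.

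The main step is a lower bound on the least singular value of a Gaussian lag matrix, with no upper restriction on the covariance. It borrows a convex rescaling in the manner of Barthe [14] and Forster [15], the commutator approach to polynomial ensembles of Breuer and Duits [16], the net method for rectangular matrices [17], and volume sampling [18].

Section 2 gives the model, the procedure, and the theorems. Section 3 presents two examples, the second of which yields the lower bound. Section 4 discusses what remains open. Proofs are collected in the appendix.

## 2. Estimation Procedures

### 2.1. The Model and the Oracle Risk

Let

$$y_i=\alpha(t_i)+\boldsymbol\beta_0'\mathbf x_i+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

where $\boldsymbol\beta_0\in\mathbb R^d$ and $d\ge1$ is fixed. Spectral densities are normalized so that unit white noise has density one. Fix $M\ge1$. The error conditions are those of [7], with their constants made explicit.

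**(A.1)** $\varepsilon_i=\sum_{j\ge0}b_je_{i-j}$, where $b_0=1$, the $e_i$ are i.i.d. $N(0,\sigma_e^2)$, and $M^{-1}\le\sigma_e^2\le M$.

**(A.2)** $b(z)=\sum_jb_jz^j$ has no zero in $|z|<1$, and $\sum_jj^2|b_j|\le M$.

For the covariates and the trend we require the following.

**(B.1)** $\{\mathbf x_i\}$ is a centered stationary Gaussian process, independent of the errors. Its spectral density matrix has eigenvalues in $[M^{-1},M]$.

**(C.1)** $(\alpha(t_1),\dots,\alpha(t_n))'=\mathbf K^{1/2}\boldsymbol\vartheta$ with $\|\boldsymbol\vartheta\|\le M$. Here $\mathbf K$ is a known positive semidefinite Toeplitz matrix with diagonal entries at most one.

The case $\mathbf K=0$ means that there is no trend. For an RBF network $\alpha(t)=\sum_{k=1}^mw_k\phi(t-\mu_k)$ with $\phi(t)=e^{-t^2/2s^2}$, take $K_{ij}=\phi(t_i-t_j)$. Then (C.1) holds whenever $\sum_{k,l}w_kw_l\phi(\mu_k-\mu_l)\le M^2$, whatever the value of $m$.

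Let $\boldsymbol\Gamma$ be the error covariance matrix and let $\boldsymbol\Omega=\boldsymbol\Gamma+\mathbf K$. A subscript $N$ denotes restriction to the first $N$ observations. For $d\le N\le n$, put

$$v_N=\operatorname{tr}\left(\mathbf X_N'\boldsymbol\Omega_N^{-1}\mathbf X_N\right)^{-1},\qquad\lambda_N=\lambda_{\min}(\boldsymbol\Omega_N). \tag{2.2}$$

When $\mathbf K=0$, $v_N$ is the mean squared error of oracle GLS given $\mathbf X$. In general, it is the corresponding risk when the trend is treated as a random effect with covariance $\mathbf K$, as in partial ridge regression.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$, $M$, and the fixed number $\delta>0$ below. All assertions concern sufficiently large $n$.

**Proposition 2.1.** *Under (A.1), (A.2), and (B.1), one has $\lambda_N\ge e^{-C\sqrt n}$. With probability tending to one, uniformly over the error laws,*

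$$n^{-2}\lambda_N\le v_N\le n^C\lambda_{N-d+1}. \tag{2.3}$$

### 2.2. Least Squares with Symmetric Filters

Discard one observation if necessary so that $n=2\nu+1$, and index time by $|t|\le\nu$. Let $\mathcal S_k$ be the $k$-dimensional space of real filters $a=(a_s)_{|s|<k}$ with $a_s=a_{-s}$, equipped with the Euclidean norm. For $\mathbf u\in\mathbb R^n$, define

$$\mathbf H_k(\mathbf u):\mathcal S_k\to\mathbb R^{n-2k+2},\qquad\mathbf H_k(\mathbf u)a=\Big(\sum_sa_su_{t-s}\Big)_{|t|\le\nu-k+1}. \tag{2.4}$$

Our criterion differs from autoregressive prewhitening in three ways. The filter is long and symmetric. Its norm, instead of its leading coefficient, is set to one. It is fitted jointly with the regression coefficients.

### 2.3. An Estimation and Selection Algorithm

*Step 1.* Put $\widetilde{\mathbf y}=\mathbf y+n\mathbf K^{1/2}\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent standard Gaussian vector. This hides the trend in stationary noise.

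*Step 2.* With $k=\lfloor N/2\rfloor+2$, let $\widehat{\boldsymbol\beta}$ be a measurable minimizer of

$$S(\boldsymbol\beta)=\min_{a\in\mathcal S_k,\ \|a\|=1}\left\|\mathbf H_k(\widetilde{\mathbf y}-\mathbf X\boldsymbol\beta)a\right\|. \tag{2.5}$$

Set $\widehat{\boldsymbol\beta}=0$ if there is no minimizer.

*Step 3.* Put $\widehat r=\exp(C_1\log^2n)\,S(\widehat{\boldsymbol\beta})$. Select the variables for which $|\widehat\beta_j|>\widehat r$.

### 2.4. Sampling Properties

**Theorem 2.2.** *Assume (A.1), (A.2), (B.1), and (C.1), and let $d\le N\le(2/3-\delta)n$. There is $C_1=C_1(\delta,d,M)$ such that, with probability at least $1-C/n$,*

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le\widehat r^{\,2}\le\exp(C\log^2n)\min(\lambda_N,v_N). \tag{2.6}$$

*On this event, Step 3 excludes every zero coefficient and selects every coefficient with $|\beta_{0j}|>2\widehat r$.*

*The same holds with (A.1) and (A.2) replaced by the assumption that the errors are centered, stationary, and Gaussian, with $\lambda_n\ge e^{-n^2}\Omega_{11}>0$.*

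The bound (2.6) is informative only when $\lambda_N$ is smaller than $\exp(-C\log^2n)$. Nothing need be lost in the other cases. Take any preliminary estimator, such as that of [7], and project it onto the ball with center $\widehat{\boldsymbol\beta}$ and radius $\widehat r$. On the event (2.6), the projection does not increase the error and makes it at most $2\widehat r$.

Next we show that the fraction $2/3$ cannot be increased.

**Theorem 2.3.** *Assume (B.1), let $\mathbf K=0$, and let $M$ exceed a certain absolute constant. Suppose that $(2/3+\delta)n\le N\le n$. There are numbers $h_n>0$ and families $\mathcal F_n$ of error laws satisfying (A.1) and (A.2) with the following properties.*

1. *Uniformly over $\mathcal F_n$, $v_N\le e^{-c\sqrt n}h_n^2/4$ with probability tending to one.*
2. *For every test of $\boldsymbol\beta_0=0$ against $\boldsymbol\beta_0=(h_n,0,\dots,0)'$ based on $n$ observations, the two error probabilities, each maximized over $\mathcal F_n$, have sum at least $1-o(1)$.*

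*Consequently every estimator $\widetilde{\boldsymbol\beta}$, randomized or not, satisfies*

$$\sup_{\boldsymbol\beta_0,\ \mathcal F_n}P\left\{\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\ge e^{c\sqrt n}v_N\right\}\ge\frac12-o(1). \tag{2.7}$$

To combine the theorems, take $\mathbf K=0$. Let $\rho(n,N)$ be the infimum of those $\rho$ for which some estimator has squared error at most $\rho v_N$ with probability at least $3/4$, for all $\boldsymbol\beta_0$ and all errors satisfying (A.1) and (A.2).

**Corollary 2.4.** *Assume (B.1), with $M$ as in Theorem 2.3. Then*

$$\begin{aligned}\log\rho(n,N)&\le C\log^2n&&\text{if }d\le N\le(2/3-\delta)n,\\ c\sqrt n\le\log\rho(n,N)&\le C\sqrt n&&\text{if }(2/3+\delta)n\le N\le n.\end{aligned} \tag{2.8}$$

## 3. Examples

We identify a finite sequence $p$ with $p(z)=\sum_tp_tz^t$ and write $p[\theta]=p(e^{i\theta})$. Both examples use the window of Dolph [19]. For $0<\kappa\le1$ and the Chebyshev polynomial $T_m$, let $W_{m,\kappa}[\theta]$ be the multiple of

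$$T_m\left(\frac{2\cos\theta+1-\cos\kappa}{1+\cos\kappa}\right)$$

that equals one at $\theta=0$. This filter has length $2m+1$ and satisfies

$$|W_{m,\kappa}[\theta]|\le1\ \text{ for all }\theta,\qquad|W_{m,\kappa}[\theta]|\le2e^{-cm\kappa}\ \text{ for }\kappa\le|\theta|\le\pi. \tag{3.1}$$

### 3.1. A Fixed Error Process with a Stretched Exponential Rate

Fix $0<\gamma<1$ and an RBF trend of fixed width $s$. Constants in this example may depend on both. Let $\sigma_e=1$ and

$$b(z)=\exp\left\{1-(1+z)^{-\gamma}\right\}. \tag{3.2}$$

Since $\operatorname{Re}(1+z)^{-\gamma}\ge\cos(\pi\gamma/2)|1+z|^{-\gamma}$, the function $b$ is infinitely differentiable on the closed disc. Thus (A.1) and (A.2) hold for some $M$.

Take $N=\lfloor n/2\rfloor$ and $m=\lfloor(N-1)/2\rfloor$. The filter $W_{m,\kappa}[\theta-\pi]$ has squared norm at least $1/N$. The spectral measure of $\mathbf K$ is the $N(0,(ns)^{-2})$ law modulo $2\pi$. Therefore

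$$\lambda_N\le CN\left(e^{-c\kappa^{-\gamma}}+e^{-cn^2}+e^{-cn\kappa}\right).$$

Choose $\kappa=n^{-1/(1+\gamma)}$. Under (B.1), Theorem 2.2 gives

$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|\le\exp\left(-cn^{\gamma/(1+\gamma)}\right) \tag{3.3}$$

with probability tending to one. The estimator uses neither $\gamma$ nor the location of the spectral zero. Every exponent in $(0,1/2)$ occurs in this way. By Proposition 2.1, even oracle GLS cannot have an exponent above $1/2$.

### 3.2. Error Processes That Prevent Adaptation

The second example places many narrow peaks inside a deep trough of the spectrum. Informally, the oracle must remove two real parameters per peak, its amplitude and phase. A feasible estimator must also remove a third, the frequency.

Let $n$ be odd and $0<\delta\le1/3$. For a sufficiently small $c_0=c_0(\delta)\le1/80$, put

$$\kappa=n^{-1/2},\qquad\eta=e^{-c_0\sqrt n},\qquad A^2=\eta^{159},\qquad r=\lceil(1/3+\delta/5)n\rceil. \tag{3.4}$$

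Let $\theta_j^0=\pi(j-1/2)/r$ for $1\le j\le r$, and let $\mathcal J=\{j:\theta_j^0\le2\kappa\}$. For $\boldsymbol\xi\in\mathbb R^{\mathcal J}$, put $\theta_j=\theta_j^0+\eta^{1/10}\xi_j$ if $j\in\mathcal J$, and $\theta_j=\theta_j^0$ otherwise.

Fix an even $C^\infty$ function $\psi$, nonincreasing on $[0,\infty)$, with

$$\psi=1\text{ on }[0,1],\qquad\psi(2)=79/80,\qquad\psi(3)=1/2,\qquad\psi=0\text{ on }[4,\infty).$$

Fix also a $C^\infty$ probability density $\chi$ supported in $[-1,1]$, and put $\chi_j(\theta)=\eta^{-1}\chi((\theta-\theta_j)/\eta)$. For $|\theta|\le\pi$, define

$$f_*(\theta)=|1-e^{i\theta}|^{12}\,\eta^{160\psi(\theta/\kappa)},\qquad f_{\boldsymbol\xi}(\theta)=f_*(\theta)+\pi A^2\sum_{j\in\mathcal J}\{\chi_j(\theta)+\chi_j(-\theta)\}. \tag{3.5}$$

We prove Theorem 2.3 with $\mathcal F_n=\{f_{\boldsymbol\xi}:\max_j|\xi_j|\le n\}$ and $h_n=A\eta^{1/4}$.

## 4. Concluding Remarks

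Under the error conditions of [7], together with (B.1) and (C.1), estimation and selection can be far more accurate than the root-$n$ theory suggests. Up to a quasipolynomial factor, the worst-case price of not knowing the spectrum is one third of the sample.

We do not know whether $\exp(C\log^2n)$ can be replaced by a power of $n$, or what happens when $N/n\to2/3$. The upper bound uses Gaussianity, and the least favorable errors vary with $n$. We make no claim about the cost of minimizing (2.5). In applications, measurement noise places a floor under the spectrum and limits the oracle and the estimator alike.

## Appendix

## Proofs

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_q$ for the $q$th *smallest* singular value. The norm of a polynomial is that of its coefficient vector. A complex Gaussian variable has independent $N(0,1)$ real and imaginary parts.

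**Lemma A.1.** *For fixed $q$, polynomials $a$ and $p$ of degrees at most $n$ and $q$ satisfy $\|pa\|\ge n^{-C(q)}\|p\|\|a\|$.*

*Proof.* By Bernstein's inequality, $|a|\ge\|a\|/2$ on an arc of the unit circle of length $1/n$. Apply Lagrange interpolation to $p$ at $q+1$ points of this arc with spacing $1/((q+1)n)$, and average over the position of the first point. This bounds $\|p\|^2$ by $n^{C(q)}$ times the integral of $|p|^2$ over the arc. Parseval's identity completes the proof. □

*Proof of Proposition 2.1.* The function $\log\{(M+2)/|b|\}$ is positive and harmonic in the disc. Harnack's inequality gives $|b|\ge e^{-C\sqrt n}$ on the circle of radius $1-n^{-1/2}$. Apply Parseval's identity on that circle. For $\deg a<N$ we obtain

$$a'\boldsymbol\Gamma_Na=\sigma_e^2\|ab\|^2\ge e^{-C\sqrt n}\|a\|^2.$$

Estimates of this type are classical; see [20].

With probability at least $1-C/n$ we have $\|\mathbf X\|\le n$, which gives the lower bound in (2.3).

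For the upper bound, let the columns of the $N\times d$ matrix $\mathbf E$ be the shifts of a unit eigenvector for $\lambda_{N-d+1}$. Lemma A.1 gives $s_1(\mathbf E)\ge n^{-C}$. Let the columns of $\mathbf Q$ be an orthonormal basis of its range. The Gaussian matrix $\mathbf Q'\mathbf X_N$ has covariance between $M^{-1}\mathbf I$ and $M\mathbf I$ on $\mathbb R^{d\times d}$. Hence $s_1(\mathbf Q'\mathbf X_N)\ge1/n$ with probability tending to one, uniformly. The Gauss–Markov theorem gives $v_N\le d\lambda_{N-d+1}/s_1(\mathbf E'\mathbf X_N)^2$. □

The next lemma is used in both the upper and the lower bound.

**Lemma A.2.** *Let $0<\delta\le1$ and $J\le n$. Let $\mathbf U_j,\mathbf V_j$, $j\le J$, be real matrices with one or two columns such that*

$$\sum_j\mathbf U_j\mathbf U_j'=\mathbf I,\qquad\sum_j\mathbf V_j\mathbf V_j'=\mathbf I_k,\qquad\|\mathbf U_j\|_F^2\ge(1+\delta)\|\mathbf V_j\|_F^2.$$

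*Put $\mathbf Y=\sum_j\mathbf U_j\mathbf G_j\mathbf V_j'$, where all entries of the $\mathbf G_j$ are independent $N(0,1)$. For $1\le q\le k$ and $C(\delta)\log^2n\le L\le n$,*

$$P\{s_q(\mathbf Y)\le e^{-L}\}\le e^{-\delta qL/20}+e^{-n}. \tag{P.1}$$

*Proof.* Outside an event of probability $e^{-n}$, we have $\|\mathbf Y\|\le\max_j\|\mathbf G_j\|\le n$. Let $v_i$ denote the columns of $\mathbf V=(\mathbf V_1,\dots,\mathbf V_J)$. There are at most $2n$ of them, so $k\le2n$. Put $\epsilon=\delta/6$, $\Delta=6\log n$, and

$$h_a(x)=\sum_j\|\mathbf V_j\|_F^2\log^+\left(e^x\|\mathbf V_j'a\|\right).$$

Fix an $(e^{-L}/n)$-net $\mathcal N$ of the unit sphere of $\mathbb R^k$ with at most $e^{Cn^2}$ points.

*Step 1: a spread vector.* Suppose that $s_q(\mathbf Y)\le e^{-L}$. Let $\mathbf P$ project onto a $q$-dimensional subspace on which $\mathbf Y$ has norm at most $e^{-L}$. A uniform unit vector $a$ of this subspace violates $|v_i'a|\ge n^{-2}\|\mathbf Pv_i\|$ with probability at most $C\sqrt q\,n^{-2}$. Hence some $a$ satisfies all these inequalities.

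The columns with $\|\mathbf Pv_i\|<1/n$ contribute at most $2/n$ to $\sum_i\|\mathbf Pv_i\|^2=q$. Thus the blocks with $\|\mathbf V_j'a\|\ge n^{-3}$ have $\sum\|\mathbf V_j\|_F^2\ge q/2$. Passing to a nearest point of the net, we obtain $a\in\mathcal N$ with

$$\|\mathbf Ya\|\le2e^{-L},\qquad qL/8\le h_a(x)\le2nL\quad(L/2\le x\le L).$$

*Step 2: a stable scale.* Along the points $L/2+2i\Delta$ of $[L/2,L]$, the nondecreasing function $h_a$ grows by a total factor of at most $16n$. If $C(\delta)$ is large, two consecutive points $x-\Delta$ and $x+\Delta$ therefore satisfy $h_a(x+\Delta)\le(1+\epsilon)h_a(x-\Delta)$. So for one of at most $n$ values of $x$, and some integer $H\ge qL/9$, the vector $a$ lies in the nonrandom set

$$\mathcal N(x,H)=\{a\in\mathcal N:\ h_a(x-\Delta)\ge H,\ \ h_a(x+\Delta)\le(1+2\epsilon)H\}.$$

*Step 3: covering this set.* Draw a set $T$ of $k$ columns with probability $\det(\mathbf V_T)^2$. By the Cauchy–Binet formula, this is a probability law and $P(i\in T)=\|v_i\|^2$. By Cramer's rule,

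$$E\|\mathbf V_T^{-1}\|_F^2=E\|\mathbf V_T^{-1}\mathbf V\|_F^2\le\sum_T\sum_{i\in T}\sum_l\det(\mathbf V_{T-i+l})^2\le2nk.$$

Call $T$ good for $a$ if

$$\|\mathbf V_T^{-1}\|\le n^2,\qquad\sum_{i\in T}\log^+\left(e^{x+\Delta}|v_i'a|\right)\le(1+3\epsilon)H.$$

The last sum has mean at most $h_a(x+\Delta)$. By Markov's inequality, $T$ is good for a given $a\in\mathcal N(x,H)$ with probability at least $\epsilon/4$. Since $|\mathcal N|(1-\epsilon/4)^{n^3}<1$, some fixed list of $n^3$ sets contains a good one for every such $a$.

Assign to $a$ a good $T$ from the list, together with the integers $m_i$, $i\in T$, obtained by rounding $e^xn^4v_i'a$ toward zero. Then $|m_i|\le e^Ln^4$ and $\prod_{m_i\ne0}(n^2|m_i|)\le e^{(1+3\epsilon)H}$. The number of such integer vectors is at most

$$e^{(1+3\epsilon)H}\Big(1+\frac2{n^2}\sum_{1\le m\le e^Ln^4}\frac1m\Big)^{k}\le Ce^{(1+3\epsilon)H}.$$

Two vectors with the same assignment are within $e^{-x}/n$ of each other. Choose a representative in $\mathcal N(x,H)$ for each assignment that occurs. There are at most $Cn^3e^{(1+3\epsilon)H}$ representatives, and that of the vector from Step 1 satisfies $\|\mathbf Ya\|\le3e^{-x}$.

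*Step 4: small-ball probabilities.* For fixed $a$, the vector $\mathbf Ya$ is Gaussian with covariance $\boldsymbol\Sigma=\sum_j\|\mathbf V_j'a\|^2\mathbf U_j\mathbf U_j'$. Markov's inequality for $\exp(-\|\mathbf Ya\|^2/2t^2)$ gives

$$P(\|\mathbf Ya\|\le t)\le e^{1/2}\det(\mathbf I+\boldsymbol\Sigma/t^2)^{-1/2}.$$

For each unit eigenvector $u$ of $\boldsymbol\Sigma$, apply concavity of the logarithm with the weights $\|\mathbf U_j'u\|^2$, which sum to one. Summing over an orthonormal eigenbasis yields

$$\log\det(\mathbf I+\boldsymbol\Sigma/t^2)\ge\sum_j\|\mathbf U_j\|_F^2\log\left(1+\|\mathbf V_j'a\|^2/t^2\right).$$

For $t=3e^{-x}$ and $a\in\mathcal N(x,H)$, this is at least $2(1+\delta)H$. The union bound over the representatives is therefore $Cn^3e^{-\delta H/2}$. Summing over $x$ and $H\ge qL/9$ proves (P.1). □

The following estimate is uniform in the weights, which is essential for its use.

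**Lemma A.3.** *Let $x_1,\dots,x_J$ be distinct points with positive weights $w_j$, all on the unit circle or all in $[-1,1]$. For $2\le k\le J$, put $\mathcal K(z)=\sum_i|p_i(z)|^2$, where the $p_i$ form an orthonormal basis of the polynomials of degree below $k$. For $|\omega|=1-1/n$, define*

$$\begin{aligned}z_\omega&=1/\omega,&\varphi_\omega(x)&=\log|1-\omega x|^2&&\text{(circle)},\\ z_\omega&=(\omega+1/\omega)/2,&\varphi_\omega(x)&=\log|1-2\omega x+\omega^2|^2&&\text{(interval)}.\end{aligned}$$

*There is a real number $c_*$, independent of $\arg\omega$, such that*

$$\Big|\log\mathcal K(z_\omega)-c_*-\sum_jw_j\mathcal K(x_j)\varphi_\omega(x_j)\Big|\le12\log^2n. \tag{P.2}$$

*Proof.* Let $G(s)$ be the logarithm of the Gram determinant of $1,x,\dots,x^{k-2}$ for the weights $w_je^{s\varphi_\omega(x_j)}$.

For the original weights, the Gram determinant of $1,(x-z),\dots,x^{k-2}(x-z)$ does not depend on $z$. The squared distance from $1$ to the span of the other elements is $1/\mathcal K(z)$. Also, $e^{\varphi_\omega(x)}$ equals $|x-z_\omega|^2$ times a function of $|\omega|$. Hence $G(1)-\log\mathcal K(z_\omega)$ is independent of $\arg\omega$, as is $G(0)$.

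Let $\mathbf D=\operatorname{diag}\varphi_\omega(x_j)$. Let $\mathbf P_s$ be the orthogonal projection of $\mathbb C^J$ onto the vectors $(w_j^{1/2}e^{s\varphi_\omega(x_j)/2}p(x_j))_j$ with $\deg p\le k-2$. Differentiation gives

$$\frac{dG}{ds}=\operatorname{tr}(\mathbf P_s\mathbf D),\qquad\frac{d^2G}{ds^2}=\|(\mathbf I-\mathbf P_s)\mathbf D\mathbf P_s\|_F^2.$$

Write $\varphi_\omega=\int_0^1\partial_u\varphi_{u\omega}\,du$. In the circle case, the integrand is

$$-\frac{\omega x}{1-u\omega x}-\frac{\bar\omega}{x-u\bar\omega}.$$

In the interval case, it is $(2u\omega^2-2\omega x)/(1-2u\omega x+u^2\omega^2)$ plus the same expression with $\bar\omega$ in place of $\omega$. In both cases it is a sum of two linear fractional functions $R$ of $x$, each bounded on the nodes by $2|\omega|/(1-u|\omega|)$.

Multiplication by $R$ does not raise the degree of a polynomial divisible by the denominator of $R$. So $(\mathbf I-\mathbf P_s)\operatorname{diag}(R(x_j))\mathbf P_s$ has rank at most one, and its Frobenius norm is at most $\max_j|R(x_j)|$. Integrating over $u$ gives $\|(\mathbf I-\mathbf P_s)\mathbf D\mathbf P_s\|_F\le4\log n$. Therefore

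$$|G(1)-G(0)-\operatorname{tr}(\mathbf P_0\mathbf D)|\le8\log^2n.$$

Finally, the numbers $w_j\mathcal K(x_j)-(\mathbf P_0)_{jj}$ are nonnegative with sum one, and $\|\mathbf D\|\le4\log n$. □

**Lemma A.4.** *Fix $\delta,D>0$. There is $C=C(\delta,D)$ with the following property. Let $n$ be odd, let $\mathbf u$ be centered Gaussian with Toeplitz covariance $\mathbf T\succeq\mathbf I_n$, and let $2\le k\le(1/3-\delta)n$. Then, for $L=C\log^2n$,*

$$P\{s_1(\mathbf H_k(\mathbf u))\le e^{-L}\}\le e^{-DL}. \tag{P.3}$$

*Proof. Step 1: multiplicity.* Put $q=\lceil50D/\delta\rceil$, $k_1=k+q-1$, and $k_2=n-2k_1+2$. Then $k_2\ge(1+\delta)k_1$. For $a\in\mathcal S_k$ and $p\in\mathcal S_q$, Young's inequality gives

$$\|\mathbf H_{k_1}(\mathbf u)(pa)\|\le\sqrt{2q}\,\|p\|\,\|\mathbf H_k(\mathbf u)a\|.$$

Together with Lemma A.1, this shows that

$$s_q(\mathbf H_{k_1}(\mathbf u))\le n^Cs_1(\mathbf H_k(\mathbf u)). \tag{P.4}$$

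*Step 2: rescaling.* Since $\mathbf T$ is positive definite, its first row is an interior point of the cone generated by the vectors $(\cos l\theta)_{0\le l<n}$, $0<\theta<\pi$. Carathéodory's theorem gives distinct $\theta_j\in(0,\pi)$ and masses $\mu_j>0$, $j\le J\le n$, such that, in law,

$$u_t=\sum_j\sqrt{\mu_j}\operatorname{Re}(g_je^{it\theta_j})$$

with independent complex Gaussian $g_j$. The rank of $\mathbf T$ is at most $2J$, so $2J\ge n\ge k_2$ and $J>k_1$. For $a\in\mathcal S_{k_1}$ and $p\in\mathbb R^{k_2}$, indexed symmetrically about zero,

$$p'\mathbf H_{k_1}(\mathbf u)a=\sum_j\sqrt{\mu_j}\,a[\theta_j]\operatorname{Re}(g_jp[\theta_j]). \tag{P.5}$$

For $\boldsymbol\tau\in\mathbb R^J$, define positive definite forms and a function $F$ by

$$a'\mathbf Ba=\sum_je^{\tau_j}a[\theta_j]^2,\qquad p'\mathbf Ap=\sum_j\mu_je^{-\tau_j}|p[\theta_j]|^2,\qquad F(\boldsymbol\tau)=\frac{\log\det\mathbf B}{k_1}+\frac{\log\det\mathbf A}{k_2}.$$

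The form $\mathbf B$ is the Gram form of the polynomials of degree below $k_1$ at the nodes $\cos\theta_j$. After a shift of index, $\mathbf A$ is that of the polynomials of degree below $k_2$ at the nodes $e^{\pm i\theta_j}$, with weights $\mu_je^{-\tau_j}/2$.

The function $F$ is unchanged when a constant is added to all $\tau_j$, so assume $\sum_j\tau_j=0$. All Vandermonde minors are nonzero. By the Cauchy–Binet formula, the first term of $F$ is at least the mean of the $k_1$ largest $\tau_j$, less a number independent of $\boldsymbol\tau$. This tends to infinity with $\|\boldsymbol\tau\|$, because $k_1<J$. The same formula shows that the second term is bounded below. We may therefore fix a minimizer of $F$.

Define $\mathbf V_j$ and $\mathbf U_j$ by

$$\mathbf V_j'\mathbf B^{1/2}a=e^{\tau_j/2}a[\theta_j],\qquad\mathbf U_j'\mathbf A^{1/2}p=\mu_j^{1/2}e^{-\tau_j/2}\left(\operatorname{Re}p[\theta_j],\,-\operatorname{Im}p[\theta_j]\right)'.$$

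Then $\sum_j\mathbf V_j\mathbf V_j'=\mathbf I$ and $\sum_j\mathbf U_j\mathbf U_j'=\mathbf I$. The equations $\partial F/\partial\tau_j=0$ read

$$\|\mathbf V_j\|_F^2/k_1=\|\mathbf U_j\|_F^2/k_2=:\pi_j. \tag{P.6}$$

By (P.5), $\mathbf H_{k_1}(\mathbf u)=\mathbf A^{1/2}\mathbf Y\mathbf B^{1/2}$, where $\mathbf Y$ satisfies the hypotheses of Lemma A.2.

*Step 3: the cost of rescaling.* Let $(p_i)$ and $(a_l)$ be real orthonormal bases for the forms $\mathbf A$ and $\mathbf B$. Put $\mathcal K_A(z)=\sum_i|p_i(z)|^2$ and $\mathcal K_B(z)=\sum_l|a_l(z)|^2$. For $|\omega|=1-1/n$, let

$$\Pi(\omega)=\sum_j\pi_j\log|1-2\omega\cos\theta_j+\omega^2|^2.$$

By (P.6) and the two cases of Lemma A.3,

$$\begin{aligned}\log\mathcal K_A(1/\omega)&=c_A+(k_2/2)\,\Pi(\omega)+O(\log^2n),\\ \log\mathcal K_B(1/\omega)&=c_B+k_1\Pi(\omega)+O(\log^2n),\end{aligned}$$

where $c_A$ and $c_B$ do not depend on $\arg\omega$. Thus both kernels are within a factor $e^{C\log^2n}$ of their maxima at the *same* point $z_*=1/\omega_*$, where $\omega_*$ maximizes $\Pi$.

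The powers $|z_*|^t$, $|t|\le n$, are bounded above and below. Parseval's identity on $|z|=|z_*|$ gives $\operatorname{tr}\mathbf A^{-1}=\sum_i\|p_i\|^2\le C\max\mathcal K_A$, and likewise for $\mathbf B$.

Each product $p_ia_l$ is a real sequence indexed by $|t|\le\nu$. Since $\mathbf T\succeq\mathbf I$,

$$\begin{aligned}\mathcal K_A(z_*)\mathcal K_B(z_*)&\le Cn\sum_{i,l}\|p_ia_l\|^2\le Cn\sum_j\mu_j\mathcal K_A(e^{i\theta_j})\mathcal K_B(e^{i\theta_j})\\&=Cn\sum_j\|\mathbf U_j\|_F^2\|\mathbf V_j\|_F^2\le Cn^2.\end{aligned}$$

It follows that $\|\mathbf A^{-1}\|\|\mathbf B^{-1}\|\le e^{C\log^2n}$. With (P.4), we obtain

$$s_q(\mathbf Y)\le e^{C\log^2n}s_1(\mathbf H_k(\mathbf u)).$$

Take $L$ to be a sufficiently large multiple of $\log^2n$, and apply Lemma A.2 with $L/2$. The probability in (P.3) is at most $e^{-5DL/4}+e^{-n}\le e^{-DL}$. □

*Proof of Theorem 2.2.* By Proposition 2.1, it suffices to work under the weaker assumption $\lambda_n\ge e^{-n^2}\Omega_{11}$. We have

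$$\widetilde{\mathbf y}=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon+n\mathbf K^{1/2}(\boldsymbol\zeta+\boldsymbol\vartheta/n).$$

Deleting $\boldsymbol\vartheta/n$ changes the joint law of $(\mathbf X,\widetilde{\mathbf y})$ by at most $M/n$ in total variation. We may thus assume that $\widetilde{\mathbf y}=\mathbf X\boldsymbol\beta_0+\widetilde{\boldsymbol\varepsilon}$, where $\widetilde{\boldsymbol\varepsilon}$ has covariance $\boldsymbol\Gamma+n^2\mathbf K$. Let $\sigma^2\le n^2\Omega_{11}$ be the diagonal entry of this matrix. Outside an event of probability $C/n$, we have $\|\mathbf X\|\le n$ and $\|\widetilde{\boldsymbol\varepsilon}\|\le n\sigma$.

Put $R(\boldsymbol\beta)=(\lambda_n+\|\boldsymbol\beta-\boldsymbol\beta_0\|^2)^{1/2}$. For fixed $\boldsymbol\beta$, the residual $\widetilde{\mathbf y}-\mathbf X\boldsymbol\beta$ is stationary Gaussian with covariance at least $R(\boldsymbol\beta)^2\mathbf I/M$. Lemma A.4, with $\delta/3$ and $D=d+1$, gives

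$$P\{S(\boldsymbol\beta)\le e^{-L}R(\boldsymbol\beta)/\sqrt M\}\le e^{-(d+1)L}.$$

Divide the ball $\|\boldsymbol\beta-\boldsymbol\beta_0\|\le e^{2L}\sigma$ into $O(n^2)$ shells, on each of which $R$ varies by at most a factor two. This gives a net with local mesh $e^{-L}n^{-3}R(\boldsymbol\beta)$ and at most $n^Ce^{dL}$ points. Since $\|\mathbf H_k(\mathbf u)\|\le\sqrt n\|\mathbf u\|$, the function $S$ is $n^2$-Lipschitz. A union bound shows that $S\ge ce^{-L}R$ throughout the ball, with probability at least $1-C/n$.

A point outside the ball has the form $\boldsymbol\beta=\boldsymbol\beta_0+t(\boldsymbol\beta_1-\boldsymbol\beta_0)$, with $t>1$ and $\boldsymbol\beta_1$ on the boundary. Then

$$S(\boldsymbol\beta)\ge t\left\{S(\boldsymbol\beta_1)-\sqrt n\|\widetilde{\boldsymbol\varepsilon}\|\right\}\ge cte^{L}\sigma.$$

Consequently

$$S(\boldsymbol\beta)\ge e^{-2L}\|\boldsymbol\beta-\boldsymbol\beta_0\|\qquad\text{for all }\boldsymbol\beta\in\mathbb R^d. \tag{P.7}$$

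In particular, a minimizer exists. With $C_1\log^2n=2L$, the first inequality of (2.6) follows.

The matrix $\boldsymbol\Omega_N$ commutes with reversal, so it has a symmetric or antisymmetric unit eigenvector for $\lambda_N$. Multiplying this vector by one of $1$, $1+z$, $1-z$, and $1-z^2$ gives a symmetric filter of odd length at most $N+2\le2k-1$. Its norm is at least $n^{-C}$ by Lemma A.1. Each of its outputs on $\widetilde{\boldsymbol\varepsilon}$ has variance at most $4n^2\lambda_N$. By Markov's inequality, with probability at least $1-1/n$,

$$S(\widehat{\boldsymbol\beta})^2\le S(\boldsymbol\beta_0)^2\le n^C\lambda_N.$$

Since $\lambda_N\le n^2v_N$ when $\|\mathbf X\|\le n$, this proves (2.6). The selection statement follows from the triangle inequality. □

We now turn to the construction of Section 3.2 and use its notation.

**Lemma A.5.** *Every $f_{\boldsymbol\xi}\in\mathcal F_n$ satisfies (A.1) and (A.2) with an absolute constant $M$. If $\mathbf K=0$ and $N\ge(2/3+\delta)n$, then $\lambda_{N-d+1}\le n^C\eta^{160}$.*

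*Proof.* Let $\Psi$ and $Q$ be analytic in the disc and real at zero, with boundary real parts $\psi(\theta/\kappa)$ and $\frac12\log(f_{\boldsymbol\xi}/f_*)$. Put

$$O=\exp(-80c_0\sqrt n\,\Psi),\qquad\widetilde b=(1-z)^6\,O\,e^Q.$$

The function $\widetilde b$ has real coefficients and no zero in the open disc, and $|\widetilde b|^2=f_{\boldsymbol\xi}$ on the circle. We bound its first three derivatives in $\theta$.

For $1\le l\le3$, we have $|\partial_\theta^l\Psi|\le C\kappa(\kappa+|\theta|)^{-l-1}$. This follows from the Fourier series when $|\theta|\le8\kappa$, and from the Herglotz integral otherwise. Since $80c_0\sqrt n\le1/\kappa$, we get $|\partial_\theta^lO|\le C|\theta|^{-2l}|O|$. Hence the derivatives of $(1-z)^6O$ up to order three are bounded by $C|O|$. Here $|O|\le1$ everywhere, and $|O|\le\eta^{40}$ for $|\theta|\le3\kappa$.

The ratio $f_{\boldsymbol\xi}/f_*$ is at least one. It differs from one only on a set of measure at most $4n\eta$ inside $\{1/n\le|\theta|\le5\kappa/2\}$. Its $l$th derivative is at most $n^C\eta^{-2-l}$ for $0\le l\le4$. The fourth derivative of its logarithm is therefore at most $n^C\eta^{-12}$. By the Fourier series, a bound of the same form holds for the first three derivatives of $Q$. Thus the derivatives of $e^Q$ up to order three are at most $n^C\eta^{-37}$. For $|\theta|>3\kappa$, we have $|e^Q|=1$, and the Herglotz integral bounds the first three derivatives of $Q$ by $n^C\eta$.

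These estimates give $|\partial_\theta^3\widetilde b|\le C$ on the whole circle. The Cauchy–Schwarz inequality then gives $\sum_jj^2|\widetilde b_j|\le C$. Also $0\le\Psi(0)\le2\kappa$ and $Q(0)=o(1)$, so $e^{-3}\le\widetilde b(0)\le e$. Take $\sigma_e=\widetilde b(0)$ and $b=\widetilde b/\sigma_e$.

For the second assertion, note that $\cos r\theta_j=O(n^2\eta^{1/10})$. The matrix $(\cos l\theta_j)_{j\le r,\,0\le l<r}$ is within $n^C\eta^{1/10}$ of a matrix with orthogonal columns of norm at least $\sqrt{r/2}$. Subtracting an interpolating cosine polynomial from $\cos r\theta$ therefore gives a symmetric filter $a_0$ of length $2r+1$ with

$$a_0[\theta_j]=0\ \text{ for all }j,\qquad\sup_\theta\left|a_0[\theta]-\cos r\theta\right|=o(1).$$

Let $m=\lfloor\delta n/5\rfloor$ and $a=a_0W_{m,\kappa}$. This filter has length at most $N-d+1$. Since $a[0]\ge1/2$, we have $\|a\|^2\ge1/(4n)$. Bernstein's inequality gives $|a[\theta]|\le2n\eta$ on the peaks. By (3.1),

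$$\int_{-\pi}^{\pi}|a[\theta]|^2f_{\boldsymbol\xi}(\theta)\,d\theta\le C\left(\eta^{160}+e^{-cm\kappa}+n^3A^2\eta^2\right)\le C\eta^{160},$$

provided that $c_0$ is small enough in terms of $\delta$. □

**Lemma A.6.** *Let $g_1,\dots,g_r$ be independent complex Gaussian variables, and write $\dot v[\theta]=\partial_\theta v[\theta]$. With probability tending to one, every real sequence $v=(v_t)_{|t|\le\nu}$ satisfies*

$$\|v\|^2\le e^{C\log^2n}\sum_{j=1}^r\left\{|v[\theta_j^0]|^2+\left(\operatorname{Re}g_j\dot v[\theta_j^0]\right)^2\right\}. \tag{P.8}$$

*Proof.* Interpolate $v$ at the $2r$ zeros $\pm\theta_j^0$ of $\cos r\theta$ by a real sequence $u$ indexed by $-r<t\le r$. Then

$$v[\theta]=p[\theta]\cos r\theta+u[\theta],\qquad\|u\|^2=\frac1r\sum_j|v[\theta_j^0]|^2,$$

where $p$ is real and indexed by $|t|\le\nu-r$. Moreover, $\dot v[\theta_j^0]=\pm r\,p[\theta_j^0]+\dot u[\theta_j^0]$.

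Define $\mathbf V_j'p=r^{-1/2}(\operatorname{Re}p[\theta_j^0],-\operatorname{Im}p[\theta_j^0])'$, and let $\mathbf U_j$ be the $j$th coordinate vector of $\mathbb R^r$. Discrete orthogonality gives

$$\sum_j\mathbf V_j\mathbf V_j'=\mathbf I,\qquad\|\mathbf V_j\|_F^2=(n-2r)/r\le1-c\delta.$$

Apply Lemma A.2 with $q=1$. With probability tending to one, every $p$ satisfies $\|p\|^2\le e^{C\log^2n}\sum_j(\operatorname{Re}g_jp[\theta_j^0])^2$, and also $\max_j|g_j|\le n$. Now use $|\dot u[\theta]|\le n^2\|u\|$ and $\|v\|\le\|p\|+\|u\|$. □

*Proof of Theorem 2.3.* We may assume that $n$ is odd, by granting one more observation and halving $\delta$. Since $h_n^2=\eta^{160-1/2}$, property 1 follows from Lemma A.5 and Proposition 2.1.

For property 2, give $\boldsymbol\xi$ the standard Gaussian law conditioned on $\max_j|\xi_j|\le n$. We show that the resulting mixture law of $\boldsymbol\varepsilon$ changes by $o(1)$ in total variation under a translation $\mathbf h$, uniformly over $\|\mathbf h\|\le nh_n$.

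*Step 1: replacing peaks by sinusoids.* Let $\boldsymbol\Gamma_*$ be the covariance matrix of $f_*$. Lemma A.1 gives $\boldsymbol\Gamma_*\succeq n^{-C}\eta^{160}\mathbf I$. The $j$th peak contributes the independent process

$$A\operatorname{Re}\int e^{it\theta}\chi_j(\theta)^{1/2}\,dB_j(\theta),$$

where $B_j$ is a complex Brownian motion. Replace $e^{it\theta}$ by $e^{it\theta_j}$ in each integral. The total remainder has mean squared norm at most $n^4A^2\eta^2=n^4\eta^{161}$. Conditionally on the peaks, it is a translation of an independent $N(0,\boldsymbol\Gamma_*)$ vector. Its removal therefore costs at most $n^C\eta^{1/2}$ in total variation.

Removing the conditioning on $\boldsymbol\xi$ costs another $o(1)$. It remains to study the vector

$$\Phi(\mathbf Z)=\boldsymbol\Gamma_*^{1/2}\boldsymbol\zeta+A\sum_{j\in\mathcal J}\left(\operatorname{Re}g_je^{it\theta_j}\right)_{|t|\le\nu},$$

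where $\mathbf Z=(\boldsymbol\zeta,(g_j)_{j\in\mathcal J},\boldsymbol\xi)$ is standard Gaussian of real dimension at most $4n$.

*Step 2: the Jacobian.* Let $\mathbf J$ be the Jacobian matrix of $\Phi$. For a unit vector $v\in\mathbb R^n$,

$$\|\mathbf J'v\|^2=v'\boldsymbol\Gamma_*v+A^2\sum_{j\in\mathcal J}\left\{|v[\theta_j]|^2+\eta^{1/5}\left(\operatorname{Re}g_j\dot v[\theta_j]\right)^2\right\}. \tag{P.9}$$

Introduce auxiliary $g_j$ for $j\notin\mathcal J$. With probability tending to one, (P.8) holds and all $|g_j|$ and $|\xi_j|$ are at most $n$.

On the arc $2\kappa\le|\theta|\le\pi$, we have $f_*\ge n^{-C}A^2$. We use Videnskii's form of Markov's inequality [21]: on an arc of length $\pi$, the supremum of the derivative of a trigonometric polynomial of degree at most $n$ is at most $Cn^2$ times the supremum of the polynomial. It follows that both suprema are at most $n^C$ times the $L^2$ norm of the polynomial on that arc. Hence the terms of (P.8) with $j\notin\mathcal J$ sum to at most $n^Cv'\boldsymbol\Gamma_*v/A^2$.

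In the remaining terms, replacing $\theta_j^0$ by $\theta_j$ changes the sum by at most $n^C\eta^{1/10}$, which is negligible compared with $e^{-C\log^2n}$. Comparison with (P.9) gives

$$P\{s_1(\mathbf J')\ge2s\}\to1,\qquad s=A\eta^{1/10}e^{-C\log^2n}. \tag{P.10}$$

*Step 3: integration by parts.* We use the standard localized integration by parts of Malliavin calculus. On $\|\mathbf Z\|\le2n$, the derivative of $\mathbf J$ has norm at most $An^C$, because $\boldsymbol\zeta$ enters $\Phi$ linearly. Let $\Lambda(\mathbf Z)\in[0,1]$ be a product of piecewise linear cutoffs of $\|\mathbf Z\|$ and $s_1(\mathbf J')$. Choose it to equal one if $\|\mathbf Z\|\le n$ and $s_1(\mathbf J')\ge2s$, and zero if $\|\mathbf Z\|\ge2n$ or $s_1(\mathbf J')\le s$. Its Lipschitz constant is at most $n^CA/s$, and $E\Lambda\to1$ by (P.10).

Put $\mathbf J^+=\mathbf J'(\mathbf J\mathbf J')^{-1}$ and $\mathbf w=\Lambda\mathbf J^+\mathbf h$, extended by zero. The identity

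$$d\mathbf J^+=-\mathbf J^+(d\mathbf J)\mathbf J^++(\mathbf I-\mathbf J^+\mathbf J)(d\mathbf J)'(\mathbf J\mathbf J')^{-1}$$

shows that $|\mathbf Z'\mathbf w-\operatorname{div}\mathbf w|\le n^C\|\mathbf h\|A/s^2$. For any smooth $F$ with $|F|\le1$, Gaussian integration by parts gives

$$\left|E\left[\Lambda\,\mathbf h'\nabla F(\Phi)\right]\right|=\left|E\left[F(\Phi)(\mathbf Z'\mathbf w-\operatorname{div}\mathbf w)\right]\right|\le n^C\|\mathbf h\|A/s^2.$$

Apply this to $F(\cdot+u\mathbf h)$ and integrate over $0\le u\le1$. For $\|\mathbf h\|\le nA\eta^{1/4}$, we obtain

$$|EF(\Phi+\mathbf h)-EF(\Phi)|\le2E(1-\Lambda)+e^{C\log^2n}\eta^{1/20}=o(1).$$

This is the asserted invariance in total variation.

*Step 4: testing.* Condition on $\mathbf X$. Its first column has norm at most $n$ with probability tending to one. The mixture laws of $(\mathbf X,\mathbf y)$ under the two values of $\boldsymbol\beta_0$ are therefore at total variation distance $o(1)$. This proves property 2.

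Given an estimator, consider the test that chooses the nearer of the two values. At one of these values, and for some member of $\mathcal F_n$, the estimation error is then at least $h_n/2$ with probability at least $1/2-o(1)$. Property 1 gives (2.7). □

*Proof of Corollary 2.4.* The first bound follows from Theorem 2.2, and the lower bound from Theorem 2.3. The error spectral densities are uniformly bounded, so ordinary least squares has error at most one with probability tending to one, uniformly. Proposition 2.1 gives $v_N\ge e^{-C\sqrt n}$ with probability tending to one. This proves the remaining upper bound. □
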